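# GRAPHS OF LINEAR ORDER WITH PRESCRIBED EQUITABLE COLORINGS

Claude

*Autonomous unpublished manuscript*

**Keywords:** equitable graph coloring, admissible numbers of colors, equitable coloring polytope.

**Abstract.** A proper coloring is equitable when its class sizes differ by at most one. The set $\mathscr A(G)$ of those $k$ for which $G$ has an equitable $k$-coloring need not be an interval.

Méndez-Díaz, Nasini and Severín expressed the affine hull of the equitable coloring polytope, and a family of its facets, in terms of $\mathscr A(G)$. We ask how complicated this set can be.

For every $0<\varepsilon<1$ we find a constant $C$ such that, whenever $n\ge Cm$, every set of integers in $[m,(2-\varepsilon)m]$ equals $\mathscr A(G)\cap[1,(2-\varepsilon)m]$ for some graph $G$ with $n$ vertices. The ratio 2 and the linear order are best possible. We also show that $\mathscr A(G)$ can be arbitrary on an interval of linear length ending at $n/3$, while it has at most one gap above $n/3$. Hence the maximum number of gaps is $\Theta(n)$, and the polytopes of $n$-vertex graphs have $2^{\Theta(n)}$ different affine hulls.

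## 1 Introduction

Equitable colorings, introduced by Meyer (1973), model the division of conflicting tasks into groups of nearly equal size. Let $G$ be a simple graph with $n$ vertices. A *$k$-eqcol* of $G$ is a partition of its vertices into $k$ stable sets, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Following Méndez-Díaz et al. (2008), we write

$$\mathscr A(G)=\{k\in\{1,\dots,n\}: G\text{ has a }k\text{-eqcol}\},\qquad \chi_{eq}(G)=\min\mathscr A(G),$$

and we call the members of $\mathscr A(G)$ *admissible*. A *gap* is a maximal run of non-admissible integers between $\chi_{eq}(G)$ and $n$. Throughout, intervals of possible numbers of colors consist of integers.

Every $k\le n$ that exceeds the maximum degree is admissible (Hajnal and Szemerédi, 1970), and interval graphs have no gaps (Chen et al., 2009). The standard examples with gaps are complete multipartite graphs, studied by Yan and Wang (2012) and by Nakprasit and Nakprasit (2015). For instance, $K_{h,h}$ admits every even $k\le 2h$ and no odd $k\le2\sqrt h$.

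These examples have at most $2\sqrt n$ gaps. Indeed, for fixed $q$, the possible numbers of classes in a coloring of a complete multipartite graph with class sizes in $\{q,q+1\}$ form an interval, and $\lfloor n/k\rfloor$ takes at most $2\sqrt n$ values. We know of no earlier family with more than $O(\sqrt n)$ gaps.

The set $\mathscr A(G)$ plays a central role in the polyhedral study of Méndez-Díaz et al. (2008). They encode a $k$-eqcol, with classes listed by nonincreasing size, by binary variables $x_{vj}$ (vertex $v$ has color $j$) and $w_j$ (color $j$ is used, that is, $j\le k$). The *equitable coloring polytope* $\mathcal{ECP}(G)$ is the convex hull of these vectors. Their Propositions 3 and 4 give the following for $G\ne K_n$.

- The dimension of $\mathcal{ECP}(G)$ is $n^2-2n+|\mathscr A(G)|$. Its affine hull is defined by $w_{\chi_{eq}}=1$, the equations $w_k=w_{k+1}$ for $k\notin\mathscr A(G)$, and equations that depend only on $n$.
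- For $k<n$, the *color order constraint* $w_{k+1}\le w_k$ defines a facet if and only if $k\in\mathscr A(G)$.

For ordinary coloring, the analogue of $\mathscr A(G)$ is described by one integer, the chromatic number. One might hope to sharpen the results above by a similarly short description of $\mathscr A(G)$. We show that such a description exists for $k\ge n/3$ (Proposition 2) and fails immediately below $n/3$ (Theorem 3). Our main result, Theorem 6, prescribes $\mathscr A(G)$ arbitrarily on $[m,(2-\varepsilon)m]$ using only $O_\varepsilon(m)$ vertices.

Realization theorems of this kind are known for colorings of mixed hypergraphs (Jiang et al., 2002; Král', 2004) and for b-colorings (Barth et al., 2007). The equitable case has its own difficulty. When $n=O(m)$, long runs of values of $k$ require the same two class sizes, and the graph must still distinguish each of these values from the next.

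## 2 Two restrictions on admissible sets

The first restriction is elementary.

**Lemma 1.** *If $k\in\mathscr A(G)$ and $2k\le n$, then $2k\in\mathscr A(G)$.*

*Proof.* Split every class as evenly as possible in two. Classes of size $q$ or $q+1$ give sets of size $\lfloor q/2\rfloor$ or $\lfloor q/2\rfloor+1$. ∎

The second concerns classes with at most three vertices. Its proof is an augmenting path argument of the kind used for packings by edges and triangles (Cornuéjols et al., 1982).

**Proposition 2.** *Let $\nu$ be the matching number of the complement of $G$. There is an integer $a$ such that*

$$\mathscr A(G)\cap[n/3,n]=[a,\nu]\cup[n-\nu,n],$$

*where the first interval may be empty.*

*Proof.* We work in the complement. For $k\ge n/2$, a $k$-eqcol amounts to a matching of size $n-k$, so it exists exactly when $k\ge n-\nu$.

For $n/3\le k\le n/2$, a $k$-eqcol is a partition into edges and triangles. Choosing an edge in each part gives a matching $F$ of size $k$, so $k\le\nu$. It remains to show that $k+1$ is admissible when $k<\nu$.

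In that case there is an $F$-augmenting path, and its ends lie in different triangles of the partition. Take a shortest subpath whose ends lie in different triangles of the partition. None of its inner vertices lies in such a triangle. Hence its first and last edges are outside $F$, and its edges in $F$ are parts of size two. Replace these parts by the other edges of the subpath, and remove the two ends from their triangles. The result is a $(k+1)$-eqcol. ∎

## 3 Two direct constructions

We say that $[m,b]$ is *free for order $n$* if, for every $S\subseteq[m,b]$, some graph $G$ with $n$ vertices satisfies $\mathscr A(G)\cap[1,b]=S$. By Lemma 1, this requires $b<2m$.

We first show that the boundary $n/3$ in Proposition 2 is sharp. We use two-state gadgets, as is customary in reductions to clique partition problems (Kirkpatrick and Hell, 1983).

**Theorem 3.** *Let $n\ge9$ and $r=\lfloor(n-9)/21\rfloor$. Then $[\lfloor n/3\rfloor-r,\lfloor n/3\rfloor]$ is free for order $n$.*

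*Proof.* Fix $T\subseteq\{0,\dots,r\}$. We construct the complement $H$ of the required graph.

A *link* between vertices $x$ and $y$ is a clique on four new vertices $a,a',b,b'$, together with the edges $xa,xa',yb,yb'$. For $1\le i\le r$, *segment* $i$ consists of:

- four *ports* $u_i,u_i',v_i,v_i'$ and four further vertices $e_1,\dots,e_4$;
- links between $u_i$ and $e_1$, between $e_2$ and $e_3$, and between $e_4$ and $v_i$;
- the triangles $e_1e_2u_i'$ and $e_3e_4v_i'$.

Add two ports $v_0,u'_{r+1}$ and vertices $c_0,\dots,c_r$. Then add the edges of the triangles

$$c_iv_iu_{i+1}\ \ (0\le i<r),\qquad c_iv_i'u'_{i+1}\ \ (0<i\le r),\qquad c_iv_iu'_{i+1}\ \ (i\in T).$$

There are $21r+3$ vertices so far. Inside a segment, the ports are pairwise nonadjacent and have disjoint neighborhoods. The edges between ports form disjoint paths. So every clique of size at least three is a listed triangle or lies within a link and its ends.

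Consider a partition into cliques of size at least three. A triangle inside the $K_4$ of a link cannot be a part, since the fourth vertex could not be covered. Thus each link is either *closed*, with its $K_4$ as a part, or *open*, with both $xaa'$ and $ybb'$ as parts.

The link at $e_1$ is closed exactly when $e_1e_2u_i'$ is a part, and the same holds for the link at $e_2$. Arguing likewise at $e_3$ and $e_4$, we see that the three links of a segment have the same state. A closed segment contains five parts, which leave $u_i,v_i$ uncovered. An open segment contains six parts, which leave $u_i',v_i'$ uncovered.

Each $c_i$ must form a triangle with the two uncovered ports next to it. Since $v_i'u_{i+1}$ is not an edge, an open segment is never followed by a closed one. So, for some $i$, exactly the first $i$ segments are closed. Then $c_iv_iu'_{i+1}$ is a part, and $i\in T$. Conversely, each $i\in T$ gives such a partition. It has $7r+1-i$ parts, all of size three or four.

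Finally, $z=n-21r-3\ge6$, so we can complete $H$ with $\lfloor z/3\rfloor$ new components, each $K_3$ or $K_4$, having $z$ vertices in total. For $k\le n/3$, every class of a $k$-eqcol has at least three vertices. Therefore the complement $G$ of $H$ satisfies

$$\mathscr A(G)\cap[1,n/3]=\{\lfloor n/3\rfloor-i:i\in T\}.\qquad∎$$

Next, with quadratically many vertices, the longest interval allowed by Lemma 1 is free. Here each $k$ has its own class sizes, which makes the construction easy.

**Proposition 4.** *If $n\ge12m^2$, then $[m,2m-1]$ is free for order $n$.*

*Proof.* For $m=1$, use $K_n$ or its complement. Let $m\ge2$ and $S\subseteq[m,2m-1]$. Take a complete multipartite graph with parts $V_m,\dots,V_{2m-1}$, where

$$|V_a|=\begin{cases}\lfloor n/a\rfloor&\text{if }a\in S,\\ \lceil n/a\rceil+1&\text{otherwise.}\end{cases}$$

It has at most $5n/6+2m\le n$ vertices. Add isolated vertices to reach $n$. At least $m$ colors are needed.

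Let $m\le k<2m$. Since $n/a-n/(a+1)\ge3$ for all $a<2m$, we have

$$|V_a|\le\lfloor n/k\rfloor\quad(a>k),\qquad \lceil n/k\rceil<|V_a|\le2\lfloor n/k\rfloor\quad(a<k).$$

If $k\notin S$, then in a $k$-eqcol each of $V_m,\dots,V_k$ would need two colors. This gives at least $k+1$ colors in all, which is impossible.

If $k\in S$, split each of $V_m,\dots,V_{k-1}$ evenly in two. We obtain $k$ stable sets of size at most $\lfloor n/k\rfloor$, and the isolated vertices complete them to a $k$-eqcol. ∎

## 4 A construction of linear order

The graph will consist mostly of *units*, each of which can be divided into various numbers of classes. *Guard* vertices will impose local conditions on these numbers and force their sum to lie in $S$. *Filler* vertices will make the class sizes exactly equitable.

Fix $0<\varepsilon<1$ and put

$$\eta=\varepsilon^2/16,\qquad\gamma=\eta/8,\qquad J=\lceil28/\gamma\rceil,\qquad\mathcal J=\{J-2,\dots,3J\},\qquad\mu=|\mathcal J|.$$

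We call the members of $\mathcal J$ *modes*. Write each mode as $j=j'+j''$, where $j',j''$ are coprime and within 2 of $j/2$. One can take $(j\pm1)/2$ for odd $j$, $j/2\pm1$ for $j\equiv0\pmod 4$, and $j/2\pm2$ for $j\equiv2\pmod4$.

Let $L$ be a positive multiple of $(3J)!$ and let $D$ be a positive integer. A *unit* is a graph on two disjoint copies of $\{1,\dots,L\}$, called *strips*. Two of its vertices are adjacent unless they lie in the same strip and differ by less than $D$. Thus a set is stable exactly when it lies within at most $D$ consecutive vertices of one strip.

For a mode $j$, let $P_j$ divide the first strip into $j'$ equal intervals and the second into $j''$ equal intervals. These $j$ intervals are the *cells* of $P_j$. The next lemma says that forcing a class into every cell determines the number of classes, even when the cells are almost twice as large as the classes.

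**Lemma 5.** *Let $s$ satisfy $D\le(2-\varepsilon)s$. Suppose that the cells of $P_j$ have at most $D$ vertices and differ in size by at most $\eta s$. Let a unit be partitioned into stable sets, called tiles, of sizes between $(1-\eta)s$ and $s$. If every cell of $P_j$ contains a tile, then there are exactly $j$ tiles.*

*Proof.* Choose one tile inside each cell, and call the rest of the cell its *remainder*. Call the tiles that were not chosen *outer*. They partition the union of the remainders.

Let $\rho s$ be the size of a largest remainder. Every remainder has size at least $(\rho-2\eta)s$, and

$$\rho\le1-\varepsilon+\eta<1-\eta.\tag{1}$$

By (1), an outer tile meets at least two cells. If it met two nonconsecutive cells, the interval that it spans would also contain a chosen tile. This would give $2(1-\eta)s\le D\le(2-\varepsilon)s$, which is false. So each outer tile meets exactly two consecutive cells of one strip. By (1) again, two outer tiles cannot meet the same pair of cells.

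Regard the outer tiles as edges between cells. Each component of the resulting graph is a path within one strip. In a component with $t\ge1$ cells, the $t$ remainders are partitioned by $t-1$ outer tiles. Hence

$$t(\rho-2\eta)\le t-1\qquad\text{and}\qquad(t-1)(1-\eta)\le t\rho.$$

Together with (1), this gives

$$\frac\varepsilon2\le1-\rho-\eta\le\frac1t\le1-\rho+2\eta.$$

If two components had different orders $t$ and $t'$, then

$$\frac{\varepsilon^2}4\le\frac1{tt'}\le\Big|\frac1t-\frac1{t'}\Big|\le3\eta=\frac{3\varepsilon^2}{16},$$

a contradiction. So all components have the same order $t$. It divides both $j'$ and $j''$, hence $t=1$ and there are no outer tiles. ∎

We can now prove the main result.

**Theorem 6.** *For every $0<\varepsilon<1$ there is a constant $C=C(\varepsilon)$ with the following property. For all integers $m\ge1$ and $n\ge Cm$, and every $S\subseteq[m,(2-\varepsilon)m]$, some graph $G$ with $n$ vertices satisfies*

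$$\mathscr A(G)\cap[1,(2-\varepsilon)m]=S.$$

*Proof.* Put $B=2\mu+1$ and $g=\big(1+\sum_{j\in\mathcal J}j\big)^{2B^2}$. Choose $C$, depending only on $\varepsilon$, such that

$$C\ge12J^2B^2,\qquad\gamma C\ge8\,(3J)!,\qquad\gamma C\ge8(g+1).\tag{2}$$

If $S=\varnothing$, take $K_n$. If $m<J^2B^2$, then $n\ge12m^2$ and Proposition 4 applies. So assume $S\ne\varnothing$ and $m\ge J^2B^2$.

*Step 1: the units.* Let

$$Q=n/m,\qquad D=\lfloor Q\rfloor,\qquad M=\lfloor m/(JB^2)\rfloor,\qquad R=MB^2.$$

Then $M\ge J$ and $J\le m/R\le J+1$. Let $L$ be the largest multiple of $(3J)!$ with $2LR\le(1-\gamma)n$. By (2),

$$(1-5\gamma/4)n\le2LR\le(1-\gamma)n.\tag{3}$$

Take $R$ units with parameters $L$ and $D$, and add all edges between different units.

Every mode has $2j',2j''\ge J-6$. So every cell has size at most

$$\frac{2L}{J-6}\le(1-\gamma)\,Q\,\frac{J+1}{J-6}\le Q.\tag{4}$$

In particular, cells have at most $D$ vertices and are stable. Since $|j'-j''|\le4$, the two cell sizes of a mode differ by at most

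$$\frac{8Q}{J-6}\le\gamma Q.\tag{5}$$

*Step 2: encoding the members of $S$.* Divide the units into $M$ *registers* of $B^2$ units, numbered $0,\dots,M-1$. Divide each register into $B$ pairs of *blocks*, where each pair has one block of $\mu+1$ units and one of $\mu$ units.

To *store* an integer $v$ in a register, write $v=hB^2+aB+b$ with $0\le a,b<B$, and proceed as follows.

1. Give each unit the value $h$.
2. Add 1 on both blocks of the first $a$ pairs.
3. In each of the first $b$ pairs, add 1 on the larger block and subtract 1 on the smaller one.

The resulting values are constant on blocks, lie between $h-1$ and $h+2$, and sum to $v$.

For $k\in S$, store

$$v_z(k)=\lfloor(k+z)/M\rfloor$$

in register $z$, and let $\sigma_k(u)$ be the value of unit $u$. Then

$$\sum_u\sigma_k(u)=\sum_{z=0}^{M-1}v_z(k)=k.$$

Since $|v_z(k)-k/M|<1$, the integer $h$ above satisfies $|h-k/R|<1$. Hence

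$$k/R-2<\sigma_k(u)<k/R+3.\tag{6}$$

As $J\le k/R\le2J+2$, every $\sigma_k(u)$ is a mode.

*Step 3: guards and fillers.* Let $U_z$ be the set of units in registers $z$ and $z+1$, taken modulo $M$. A *test at $z$* is a function $\tau$ from a subset of $U_z$ to $\mathcal J$ such that, for every $k\in S$, some unit $u$ in its domain has $\tau(u)=\sigma_k(u)$.

For each $z$, each test $\tau$ at $z$, and each choice of one cell of $P_{\tau(u)}$ in every unit $u$ of its domain, add a *guard of index $z$*. Join it to all unit vertices outside its chosen cells. Join two guards exactly when their indices are neither equal nor consecutive modulo $M$.

There are at most $g$ guards of each index. Since $M\ge4$, a stable set contains at most $2g$ guards.

By (2) and (3), we have used at most $(1-\gamma)n+gm\le n$ vertices. Add *fillers*, numbered $1,2,\dots$, until there are $n$ vertices. Put $f=\lfloor2\gamma Q\rfloor$. Join two fillers when their numbers are congruent modulo $f$, and give the fillers no other edges. A stable set contains at most $f$ fillers, and any run of at most $f$ consecutive fillers is stable. This completes $G$.

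*Step 4: every $k\in S$ is admissible.* Partition each unit $u$ according to $P_{\sigma_k(u)}$. This gives $k$ cells. By (6), for each mode $j$ used, both $2j'$ and $2j''$ are within $7\le(\gamma/4)k/R$ of $k/R$. By (3), the size $\ell$ of each of these cells satisfies

$$\Big(1-\frac{3\gamma}2\Big)\frac nk\le\frac{1-5\gamma/4}{1+\gamma/4}\cdot\frac nk\le\ell\le\frac{1-\gamma}{1-\gamma/4}\cdot\frac nk\le\Big(1-\frac{3\gamma}4\Big)\frac nk.$$

By the definition of a test, each guard has a chosen cell among these $k$ cells. Put the guard in such a cell. The guards placed in a cell of register $z$ have index $z-1$ or $z$, so all $k$ sets remain stable.

Assign to the sets target sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ with sum $n$. Let $d_i$ be the target size of the $i$th set minus its present size. From $Q/2\le n/k\le Q$ and (2),

$$0\le3\gamma Q/8-2g-1\le d_i\le3\gamma Q/2+1\le f.$$

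The $d_i$ sum to the number of fillers. Giving the sets successive runs of $d_1,\dots,d_k$ fillers produces a $k$-eqcol.

*Step 5: every admissible $k\le(2-\varepsilon)m$ belongs to $S$.* Take a $k$-eqcol and put $s=\lceil n/k\rceil$. Then $D\le Q\le(2-\varepsilon)s$.

Delete the guards and fillers from each class, and call what remains a *tile*. A tile has size at most $s$, and at least

$$s-1-2g-f\ge s-9\gamma Q/4\ge(1-\eta)s.$$

So there are $k$ nonempty tiles, each within a single unit. By (4), (5) and $\gamma Q\le\eta s$, Lemma 5 applies to every unit and every mode.

Set $\sigma(u)=j$ if every cell of $P_j$ in $u$ contains a tile. By Lemma 5, $u$ then contains exactly $j$ tiles. Thus $\sigma$ is a well-defined partial function. We establish three facts about it.

*(a) Every test agrees with $\sigma$ at some unit.*

Suppose that a test $\tau$ does not. In each unit $u$ of its domain, choose a cell of $P_{\tau(u)}$ that contains no tile. Consider the class of the corresponding guard. Its tile lies in the union of the chosen cells. It also lies in a single unit, hence in one chosen cell, a contradiction.

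*(b) The function $\sigma$ is defined everywhere and is constant on each block.*

Fix a block. Form a bipartite graph between the modes and the units of the block, joining $j$ to $u$ unless $\sigma(u)=j$. Suppose that a matching covers all modes. Assigning to each matched unit its mode gives a test, because every $\sigma_{k'}$ with $k'\in S$ is constant on the block. This test contradicts (a).

By Hall's theorem, some set of modes therefore has fewer neighbors than elements. A set of two or more modes is adjacent to all units of the block, and there are at least $\mu$ of them. So the set consists of a single mode $j$ with no neighbor. This means that $\sigma=j$ on the block.

*(c) For each $z$ there is $k_z\in S$ such that $\sigma=\sigma_{k_z}$ on $U_z$.*

Suppose not. In each block of $U_z$, assign the $\mu-1$ modes other than the value of $\sigma$ to $\mu-1$ different units. For every $k'\in S$, the function $\sigma_{k'}$ differs from $\sigma$ on some block of $U_z$. It is constant on that block, so it agrees with our assignment at one unit. The assignment is thus a test, contradicting (a).

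Now let $y_z$ be the number of tiles in register $z$, and put $y_M=y_0+1$. The formula for $v_z$ gives $v_M(k')=v_0(k')+1$ for every $k'$. So (c) yields

$$y_z=\Big\lfloor\frac{k_z+z}M\Big\rfloor,\qquad y_{z+1}=\Big\lfloor\frac{k_z+z+1}M\Big\rfloor\qquad(0\le z<M).$$

The differences $y_{z+1}-y_z$ belong to $\{0,1\}$ and sum to 1. Let $z$ be the unique index with difference 1. Then $k_z+z+1=M(y_0+1)$, and

$$k=y_0+\dots+y_{M-1}=My_0+(M-1-z)=k_z\in S.\qquad∎$$

By Lemma 1, the statement is false for $\varepsilon=0$, however many vertices are allowed. The linear order is also necessary, since $m\in\mathscr A(G)$ requires $n\ge m$.

## 5 Polyhedral consequences and conclusions

We first count the possible equation systems.

**Corollary 7.** *Let $n\ge9$, and let $G$ range over the graphs on $\{1,\dots,n\}$.*

1. *The number of different sets $\mathscr A(G)$ equals the number of different affine hulls of $\mathcal{ECP}(G)$, and it lies between $2^{(n-8)/21}$ and $n^2\,2^{n/3}$.*
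2. *The maximum number of gaps lies between $\lfloor(n-9)/42\rfloor$ and $n/6+2$.*

*Proof.* By the results recalled in Section 1, $\mathscr A(G)$ determines the affine hull. (The excluded graph $K_n$ is the only one with $\mathscr A(G)=\{n\}$.) Conversely, for $k<n$, the equation $w_k=w_{k+1}$ holds on $\mathcal{ECP}(G)$ exactly when $k\notin\mathscr A(G)$.

Theorem 3 gives $2^{r+1}$ different sets. Taking $T$ to be the even numbers in its proof gives at least $\lfloor r/2\rfloor$ gaps.

Proposition 2 leaves at most $n^2$ possibilities for $\mathscr A(G)\cap[n/3,n]$. Finally, gaps correspond to admissible $k<n$ for which $k+1$ is not admissible. No two such $k$ are consecutive, and by Proposition 2 at most one of them is $n/3$ or more. ∎

Call $K\subseteq\{1,\dots,n-1\}$ *independent for order $n$* if every $S\subseteq K$ is realized by an $n$-vertex graph in the following sense: $w_{k+1}\le w_k$ defines a facet of its polytope for $k\in S$, and is an implicit equation for $k\in K\setminus S$.

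**Corollary 8.** *Let $1\le b<n$ and $0<\varepsilon<1$. A largest subset of $\{1,\dots,b\}$ that is independent for order $n$ has at most $\lceil b/2\rceil$ elements. It has exactly $\lceil b/2\rceil$ elements if $n\ge12b^2$, and at least $(1-\varepsilon)b/2$ elements if $n\ge C(\varepsilon)b$.*

*Proof.* By Lemma 1, an independent set contains no two integers with the same odd part. This gives the upper bound. For the lower bounds, take $K=[m,b]$. Apply Proposition 4 with $m=\lfloor b/2\rfloor+1$, or Theorem 6 with $m=\lceil b/(2-\varepsilon)\rceil$. ∎

Thus the dependence on the whole set $\mathscr A(G)$ in the results of Méndez-Díaz et al. (2008) cannot be reduced to a few parameters such as $\chi_{eq}$ or the maximum degree. Specifying the affine hull takes $\Theta(n)$ bits in the worst case. Moreover, when $n/b$ is large, almost half of the first $b$ color order constraints can be made facets or equations at will, and one half is the limit.

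Two questions remain open. The exponential growth rate in Corollary 7 is not determined. Also, our constant $C(\varepsilon)$ is exponential in a power of $1/\varepsilon$, and we do not know whether the entire interval $[m,2m-1]$ is free for some order $n=O(m)$.

## References

Barth, D., Cohen, J. and Faik, T.: 2007, On the b-continuity property of graphs, *Discrete Appl. Math.* **155**, 1761–1768.

Chen, B.-L., Lih, K.-W. and Yan, J.-H.: 2009, Equitable coloring of interval graphs and products of graphs, arXiv:0903.1396.

Cornuéjols, G., Hartvigsen, D. and Pulleyblank, W.: 1982, Packing subgraphs in a graph, *Oper. Res. Lett.* **1**, 139–143.

Hajnal, A. and Szemerédi, E.: 1970, Proof of a conjecture of P. Erdős, *Combinatorial Theory and its Applications* **2**, North-Holland, 601–623.

Jiang, T., Mubayi, D., Tuza, Z., Voloshin, V. and West, D. B.: 2002, The chromatic spectrum of mixed hypergraphs, *Graphs Combin.* **18**, 309–318.

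Kirkpatrick, D. G. and Hell, P.: 1983, On the complexity of general graph factor problems, *SIAM J. Comput.* **12**, 601–609.

Král', D.: 2004, On feasible sets of mixed hypergraphs, *Electron. J. Combin.* **11**, R19.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2008, A polyhedral approach for the graph equitable coloring problem, *VI ALIO/EURO Workshop on Applied Combinatorial Optimization*. See also the later study of a related polytope by the same authors, arXiv:1106.3348.

Meyer, W.: 1973, Equitable coloring, *Amer. Math. Monthly* **80**, 920–922.

Nakprasit, K. M. and Nakprasit, K.: 2015, Equitable colorings of complete multipartite graphs, arXiv:1508.04201.

Yan, Z. and Wang, W.: 2012, Equitable chromatic threshold of complete multipartite graphs, arXiv:1207.3578.
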